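\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\Cpx{{\mathbb C}}
\newcommand\Ints{{\mathbb Z}}
\newcommand\Reals{{\mathbb R}}
\newcommand\Ec{{\mathcal E}}
\newcommand\Pc{{\mathcal P}}
\newcommand\Vc{{\mathcal V}}
\newcommand\PC{\operatorname{PC}}
\newcommand\mc{\operatorname{mc}}
\newcommand\cut{\operatorname{cut}}
\newcommand\Vol{\operatorname{Vol}}
\newcommand\tr{\operatorname{tr}}
\newcommand\sharpP{\#\mathrm{P}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[weights of purely crossing partitions]
{Lower bounds for computing the weights of purely crossing partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weight that a purely crossing partition of $\{1,\ldots,n\}$ contributes to the
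asymptotic moments of random Vandermonde matrices is shown to be $\sharpP$-hard to
compute exactly, even when all blocks have the same fixed size $d\ge2$.
Every weight can be computed in time $3^nn^{O(1)}$ and, assuming the Gap Exponential
Time Hypothesis, time exponential in $n$ is needed already for purely crossing pairings.
The generating function for the weights cannot be obtained from that for the Bell
numbers by rational operations, composition and inversion.
\end{abstract}

\maketitle

\section{Introduction}

Write $\Pc(n)$ for the set of partitions of $[n]=\{1,\ldots,n\}$ and $|\pi|$ for the
number of blocks of $\pi$. A {\em pairing} is a partition whose blocks all have two
elements. Elements of $[n]$ are read modulo $n$.
Following~\cite{BD}, we call $\pi$ {\em purely crossing} if no nonempty proper
subinterval of $[n]$ is a union of blocks and if $p$ and $p+1$ lie in different blocks
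for every $p$. These partitions form the set $\PC(n)$.

\begin{defi}
For $\pi\in\Pc(n)$, let
\[
K_\pi=\Big\{s\in\Reals^n\;\Big|\;\sum_{p\in B}(s_p-s_{p-1})=0
\text{ for all }B\in\pi\Big\}.
\]
This space has dimension $n-|\pi|+1$. The {\em weight} $w_\pi$ is the volume of
$K_\pi\cap[0,1]^n$, normalized so that $K_\pi\cap\Ints^n$ has covolume $1$.
\end{defi}

By Lemma~2.1 of~\cite{BD}, this is the number called $w_\pi$ in Section~3 of~\cite{D16}.
For example, $\{\{1,3\},\{2,4\}\}$ has weight $2/3$.
Let $X_N$ be the $N\times N$ matrix with entries $N^{-1/2}\zeta_i^j$, where the
$\zeta_i$ are independent and uniform on the unit circle. Ryan and Debbah~\cite{RD09}
proved
\[
m_n:=\lim_{N\to\infty}\mathbb E\tr\big((X_NX_N^*)^n\big)=\sum_{\pi\in\Pc(n)}w_\pi .
\]
The weights of pairings are also the volumes that give the limiting moments of random
Toeplitz matrices~\cite{BDJ,HM}.

In~\cite{RD11}, weights are computed by discarding singletons and neighbors and then
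running Fourier--Motzkin elimination. Boedihardjo and Dykema~\cite{BD} went further and
reduced every weight to nested integrals attached to purely crossing partitions.
Dykema~\cite{D16} turned this reduction into identities between generating functions.
With all weights replaced by $1$, he solved the corresponding identities in terms of the
Bell numbers. For the true weights, the purely crossing terms remained to be evaluated.

We show that, under standard hypotheses, no further reduction can evaluate them efficiently.
For every fixed $d\ge2$, it is $\sharpP$-hard to compute $w_\pi$ for purely crossing
$\pi$ with all blocks of size $d$ (Theorem~\ref{thm:sharpP}).
Every weight can be computed in time $3^nn^{O(1)}$ (Proposition~\ref{prop:upper}).
Under the Gap Exponential Time Hypothesis, only the base of this exponential can be
improved, even for purely crossing pairings; under the ordinary Exponential Time
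Hypothesis, the exponent $n$ cannot be lowered to $n^{1-\gamma}$ for any $\gamma>0$
(Theorem~\ref{thm:ETH}).
Section~\ref{sec:gf} adds an unconditional statement: the operations that produce
Dykema's formula cannot produce the weighted generating functions.

We know of no earlier lower bound for computing these weights. Volume is
$\sharpP$-hard for general polytopes, by Dyer and Frieze~\cite{DF}, and for order
polytopes, by Brightwell and Winkler~\cite{BW}. Those results do not cover the polytopes
above, which for pairings are the polytopes of unit-capacity circulations in Eulerian
digraphs of total degree four. Our bounds concern exact values, as they must, since
volumes of convex bodies can be approximated in randomized polynomial time~\cite{DFK}.
They concern single weights, and we claim nothing about the time needed for the sum $m_n$.

The proofs use interpolation over repeated gadgets, a method going back to
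Valiant~\cite{V79}, and Section~\ref{sec:exp} borrows Curticapean's idea of treating
gadgets in blocks~\cite{C}. Here the weight is not a polynomial in the number of
gadgets, and its integrand is log-concave. We obtain hardness by
simulating a {\em negative} number of gadgets, which destroys log-concavity.

\medskip
\noindent
{\bf Notation.}
We write $\|x\|=\sum_e|x_e|$ and $t_+=\max(t,0)$. The density of a sum of $r$
independent uniform variables on $[-\frac12,\frac12]$ is $M_r$, and we set
\[
\phi(t)=M_2(t)=(1-|t|)_+,\qquad\psi(t)=\phi(t)^2\big(1+\tfrac12|t|\big).
\]
For a graph $G=(V,E)$ and $\sigma\in\{\pm1\}^V$, $\cut(\sigma)$ is the number of edges
whose ends get different signs, and $\mc(G)$ is its maximum.
Algorithms are deterministic, and hardness refers to polynomial-time Turing reductions.

\section{Partitions and flows}
\label{sec:flows}

Graphs may have loops and multiple edges, and each edge has a reference direction.
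For a connected graph $\Gamma$, let $Z(\Gamma)$ be the space of {\em flows}, namely, of
real functions on the edges whose inflow and outflow agree at every vertex.
We give $Z(\Gamma)$ the Lebesgue measure for which the integer flows have covolume~$1$.
This is ordinary Lebesgue measure in the values on the edges outside any spanning tree.
We use the integrality theorem for flows: integer upper and lower bounds on the edges
cut out a polytope with integer vertices.
Let $w(\Gamma)$ be the measure of the set of flows with all values in
$[-\frac12,\frac12]$. It does not depend on the reference directions.

\begin{lemma}\label{lem:dict}
For $\pi\in\Pc(n)$, let $\Gamma_\pi$ have the blocks as vertices and, for each
$p\in[n]$, an edge from the block of $p$ to the block of $p+1$. Then $w_\pi=w(\Gamma_\pi)$.

Suppose $\Gamma$ is loopless and $2d$-regular, with $n\ge1$ edges, and every edge cut
has more than two edges. Then we can find in polynomial time $\pi\in\PC(n)$, with all
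blocks of size $d$, such that $w_\pi=w(\Gamma)$.
\end{lemma}
\begin{proof}
We have $K_\pi=Z(\Gamma_\pi)$, and translation by the constant flow $\frac12$ gives the
first claim. For the second, follow an Euler circuit of $\Gamma$ and put $p$ and $q$ in
one block when its $p$-th and $q$-th vertices coincide. Then $\Gamma_\pi$ is $\Gamma$ up
to directions. As there are no loops, $p$ and $p+1$ lie in different blocks. A proper
subinterval that is a union of blocks would give a set of vertices that the circuit
enters once and leaves once, hence a cut with two edges.
\end{proof}

The upper bound comes from the pulling triangulation, as in Stanley~\cite{S80}.

\begin{prop}\label{prop:upper}
The function $\pi\mapsto(n-|\pi|+1)!\,w_\pi$ is integer valued, belongs to $\sharpP$,
and can be computed in time $3^nn^{O(1)}$.
\end{prop}
\begin{proof}
The polytope $P=K_\pi\cap[0,1]^n$ has full dimension in $K_\pi$, and its vertices lie in
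$\{0,1\}^n$. For a nonempty face $F$, let $v(F)$ be its lexicographically first vertex
and let $\Vol(F)$ be $(\dim F)!$ times its lattice-normalized volume.
A facet of $F$ that misses $v(F)$ is cut out by an equation $s_p=1-v(F)_p$, so it is at
lattice distance one from $v(F)$. Dividing $F$ into pyramids gives, for $\dim F\ge1$,
\[
\Vol(F)=\sum_{F'}\Vol(F'),
\]
the sum being over these facets. Each face is named by the word in $\{0,1,*\}^n$ that
records its constant coordinates, and linear programming finds its dimension, its first
vertex and its facets in polynomial time. Working upward from the vertices gives the
time bound. The recursion also shows that $\Vol(P)$ counts the maximal chains of faces
$F_0\subset F_1\subset\cdots$ with $v(F_i)\notin F_{i-1}$ for all $i\ge1$. This
condition is checked in polynomial time.
\end{proof}

\begin{defi}
A {\em short link} consists of two vertices, its ends, joined by a double edge.
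A {\em long link} has two ends and two inner vertices. Each inner vertex is joined to
each end by one edge, and to the other inner vertex by a double edge.

A graph $H$ is {\em admissible} if it is connected and loopless, has at least three
vertices, has no cut vertex and has minimum degree at least three.
Fix an order of the edges at each vertex. Given integers $a_e,c_e\ge0$ with
$a_e+c_e\ge1$, we form $H[a,c]$ as follows. Replace each vertex $v$ by a cycle $C_v$
having one vertex for each edge at $v$, in the given order. Replace each edge $e=uv$ by
a chain of $a_e$ short and $c_e$ long links, glued end to end, that runs between the
vertices of $C_u$ and $C_v$ belonging to $e$. The cycles and the links are called the
{\em pieces} of $H[a,c]$.
\end{defi}

For $x\in Z(H)$, let $\ell_{v,i}(x)$ be the net inflow at $v$ along its first $i$ edges,
and put
\[
o_v(x)=\max_i\ell_{v,i}(x)-\min_i\ell_{v,i}(x),\qquad h(x)=\prod_v(1-o_v(x))_+ .
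\]
Since $o_v(x)\le\sum_{e\ni v}|x_e|$, we have
\begin{equation}\label{eq:osc}
o_v(x)\le\|x\|,\qquad\sum_vo_v(x)\le2\|x\|.
\end{equation}

\begin{lemma}\label{lem:chain}
If $H$ is admissible, then $w(H[a,c])$ is the weight of a purely crossing pairing that
can be found in time polynomial in the size of $H[a,c]$, and
\begin{equation}\label{eq:chain}
w(H[a,c])=\int_{Z(H)}h(x)\prod_e\phi(x_e)^{a_e}\big(\tfrac23\psi(x_e)\big)^{c_e}\,dx .
\end{equation}
\end{lemma}
\begin{proof}
The graph $H[a,c]$ is connected, loopless and $4$-regular. Suppose it has a cut with at
most two edges. Each piece is $2$-edge-connected, so exactly one piece has vertices on
both sides. If that piece is $C_v$, then the other pieces have a connected union, because
$H-v$ is connected. This union contains every vertex and lies on one side, which is
absurd. If the piece is a link, then the other pieces have a connected union, because
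$H$ has no bridge. This union contains both ends of the link. So one side consists of one
or both inner vertices of a long link, and the cut has four edges, again a contradiction.
Thus, Lemma~\ref{lem:dict} applies with $d=2$.

Recording the net flow along each chain maps the integer flows on $H[a,c]$ onto those on
$H$. The kernel is the direct sum of the lattices of integer flows on the pieces. By
Fubini's theorem, we may fix $x\in Z(H)$ and multiply the measures of its allowed
extensions to the separate pieces.
On $C_v$, the edge values are $y+\ell_{v,i}(x)$ with one free parameter $y$, giving
$(1-o_v(x))_+$. A short link carrying $t$ gives $\phi(t)$.
In a long link carrying $t$, let $y$ be the flow from the first end into one inner
vertex and $y'$ the flow from that vertex to the second end. Both range over one interval
of length $\phi(t)$, and the double edge carries $y-y'$. This gives
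\[
\int_0^{\phi(t)}\!\!\int_0^{\phi(t)}(1-|y-y'|)\,dy\,dy'
=\phi(t)^2-\tfrac13\phi(t)^3=\tfrac23\psi(t).\qedhere
\]
\end{proof}

\section{Weights and counting cuts}
\label{sec:count}

We first pass from weights to a scaling limit, and then continue that limit to a
negative value of a parameter. Both steps rest on the following standard estimate.

\begin{lemma}\label{lem:extra}
Let $f$ be holomorphic near the disk $|z|\le R$, with $|f|\le M$ on this disk.
Let $z_0,z_1,\ldots,z_K$ have modulus at most $r\le R/2$, with $z_1,\ldots,z_K$ at mutual
distances at least $\delta$. If $q$ is a polynomial of degree less than $K$ and
$|q(z_i)-f(z_i)|\le\eta$ for $1\le i\le K$, then
\[
|q(z_0)-f(z_0)|\le2M(4r/R)^K+K(2r/\delta)^{K-1}\eta .
\]
\end{lemma}
\begin{proof}
Let $\omega(z)=\prod_{i=1}^K(z-z_i)$. For $\eta=0$, Hermite's formula gives
\[
f(z_0)-q(z_0)=\frac1{2\pi i}\oint_{|z|=R}
\frac{\omega(z_0)}{\omega(z)}\frac{f(z)}{z-z_0}\,dz,
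\]
whence the first term. Each Lagrange basis polynomial has modulus at most
$(2r/\delta)^{K-1}$ at $z_0$, whence the second.
\end{proof}

For an admissible graph $H$ and positive integers $\alpha_e$, let
\[
L(H,\alpha)=\int_{Z(H)}\exp\Big(-\sum_e\alpha_e|y_e|\Big)\,dy .
\]

\begin{lemma}\label{lem:laplace}
Fix $d\ge2$. Given an oracle for the weights of purely crossing partitions with all
blocks of size $d$, we can find $L(H,\alpha)$ to within $2^{-k}$ in time polynomial in
$k$, $\max_e\alpha_e$ and the number $m$ of edges of $H$.
\end{lemma}
\begin{proof}
First take $d=2$. Let $D=\dim Z(H)$, $K=k+2m+4$ and $T=4K^2$.
For an integer $j\ge1$, substitute $x=y/j$ in~\eqref{eq:chain}. The oracle thus provides
\[
W_j:=j^Dw(H[j\alpha,0])=\int_{Z(H)}h(y/j)\prod_e\phi(y_e/j)^{j\alpha_e}\,dy .
\]
This integrand and that of $L(H,\alpha)$ are at most $e^{-\|y\|}$. Using the edges
outside a spanning tree as coordinates, we have $\int e^{-\|y\|/2}dy\le4^m$.
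So the region $\|y\|>T$ contributes at most $\eta:=4^me^{-T/2}$ to either integral.

The function
\[
\Phi(u)=\int_{\|y\|\le T}\prod_v\big(1-u\,o_v(y)\big)
\prod_e\exp\Big(\alpha_e\frac{\log(1-u|y_e|)}u\Big)\,dy
\]
is holomorphic for $|u|<1/T$. By~\eqref{eq:osc} and the tail estimate,
\[
|\Phi(0)-L(H,\alpha)|\le\eta,\qquad|\Phi(1/j)-W_j|\le\eta\quad(j\ge2T).
\]
Let $|u|\le R:=1/(2T)$. By~\eqref{eq:osc}, the first product has modulus at most
$\exp(2T|u|)<3$. Moreover,
\[
\operatorname{Re}\frac{\log(1-u|y_e|)}u
\le-|y_e|\Big(1-\sum_{i\ge1}\frac{2^{-i}}{i+1}\Big)\le-\frac{|y_e|}2 .
\]
Hence, $|\Phi(u)|\le3\cdot4^m$.

Let $q$ be the polynomial of degree less than $K$ with $q(1/j)=W_j$ for $j=16Ti$,
$1\le i\le K$. Apply Lemma~\ref{lem:extra} with $z_0=0$, $r=R/8$ and $\delta=r/K^2$.
Since $2K^2e^{-2K}\le\frac12$, we get
\[
|q(0)-L(H,\alpha)|\le6\cdot4^m2^{-K}+(2K^2)^K\eta\le7\cdot4^m2^{-K}<2^{-k}.
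\]
All graphs submitted to the oracle, and all rational numbers used, have polynomial size.

Now take $d\ge3$. Replace each edge of each $C_v$ by $d-1$ parallel edges. Let the chain
for $e$ consist of $j\alpha_e+1$ short links alternating with $j\alpha_e$ bundles of
$2d-2$ parallel edges. The resulting graph is $2d$-regular, and the proof of
Lemma~\ref{lem:chain} applies with the bundles as additional pieces. After dividing by a
known power of $M_{2d-2}(0)$, we obtain the formula for $W_j$ with $\phi$ and $h$
replaced by
\begin{gather*}
\tilde\phi(t)=\phi(t)\frac{M_{2d-2}(t)}{M_{2d-2}(0)},\\
\tilde h(x)=\prod_e\phi(x_e)\prod_v\int_\Reals\prod_iM_{d-1}\big(t+\ell_{v,i}(x)\big)\,dt .
\end{gather*}
We have $0\le\tilde\phi(t)\le e^{-|t|}$ and $0\le\tilde h\le1$, so the tail estimate is
unchanged.

The function $M_{2d-2}$ is even, continuously differentiable, and a polynomial on
$[0,1]$. Thus, $\tilde\phi(t)=\rho(|t|)$ on $[-1,1]$ for a polynomial
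$\rho(z)=1-z+O(z^2)$. Choose an integer $C=C(d)\ge2$ so that $z^{-1}\log\rho(z)$ is
holomorphic near $|z|\le1/C$, with real part at most $-\frac12$ there.
Next, fix $y$ with $\|y\|\le T$. As $u$ runs through $(0,1/T)$, the knots of the
piecewise polynomials $t\mapsto M_{d-1}(t+u\ell_{v,i}(y))$ at a given $v$ move linearly
and, by~\eqref{eq:osc}, keep their order. So $u\mapsto\tilde h(uy)$ agrees on $[0,1/T]$
with a polynomial of degree $O(m)$. A polynomial of degree $N$ that is bounded by $1$ on
$[0,1]$ is bounded by $7^N$ on the unit disk, by Bernstein's inequality.

Define $\Phi$ as before, with this polynomial in place of the first product and
$\rho(u|y_e|)$ in place of $1-u|y_e|$. Then $|\Phi|\le2^{O(m)}$ on the disk
$|u|\le1/(CT)$, and $\Phi(0)$ is within $\eta$ of $\tilde h(0)L(H,\alpha)$.
The number $\tilde h(0)=\prod_v\int M_{d-1}^{\deg v}$ is rational, is computable in
polynomial time, and is at least $2^{-O(m)}$. So the same extrapolation works with
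$j=8CTi$, after increasing $K$ by $O(m)$ and keeping $T=4K^2$.
\end{proof}

For a simple graph $G=(V,E)$ with $\nu$ vertices and $\mu$ edges, and for
$x\in\Reals^E$, let $S_v=S_v(x)$ be the net outflow at $v$. Then
\begin{equation}\label{eq:S}
\sum_v\sigma_vS_v=\sum_{e=uv}(\sigma_u-\sigma_v)x_e,\qquad\sum_v|S_v|\le2\|x\|,
\end{equation}
where $e$ is directed from $u$ to $v$.

\begin{thm}\label{thm:sharpP}
For every fixed $d\ge2$, it is $\sharpP$-hard to compute $w_\pi$ for purely crossing
partitions $\pi$ all of whose blocks have size $d$.
\end{thm}
\begin{proof}
Counting the maximum cuts of a graph is $\sharpP$-hard~\cite{JS}. So it suffices to
compute the polynomial $I_G(\lambda)=\sum_\sigma\lambda^{\cut(\sigma)}$ using the
oracle. As $I_G$ is multiplicative over components, we may assume $G$ is connected and
$\nu\ge2$. Add a new vertex and join it to each $v\in V$ by two edges $e_v$ and $e_v'$.
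The resulting graph $H$ is admissible.

Let $\beta\ge4$ and $t\ge2$ be integers. Let $\alpha$ equal $\beta$ on $E$, equal $1$ on
each $e_v$ and equal $t$ on each $e_v'$. The edges $e_v'$ form a spanning tree of $H$.
Integrating out the flows on the edges $e_v$ by means of
\[
\int_\Reals e^{-|y|-t|S-y|}\,dy=\frac2{1-t^2}\big(e^{-t|S|}-te^{-|S|}\big),
\]
we find that $\big(\frac{1-t^2}2\big)^\nu L(H,\alpha)$ equals
\[
F(t):=\int_{\Reals^E}e^{-\beta\|x\|}\prod_{v\in V}\big(e^{-t|S_v|}-te^{-|S_v|}\big)\,dx .
\]
By~\eqref{eq:S}, this integral is holomorphic for $\operatorname{Re}t>-\beta/2$.
For $|t|\le\beta/4$, the factor at $v$ has modulus at most $\beta e^{\beta|S_v|/4}$, so
$|F(t)|\le\beta^\nu(4/\beta)^\mu\le\beta^\nu$.

At $t=-1$, the factor at $v$ is $e^{S_v}+e^{-S_v}$. Expanding the product and
using~\eqref{eq:S}, we get
\[
F(-1)=\sum_{\sigma\in\{\pm1\}^V}\prod_{uv\in E}\frac{2\beta}{\beta^2-(\sigma_u-\sigma_v)^2}
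=\Big(\frac2\beta\Big)^\mu I_G\Big(\frac{\beta^2}{\beta^2-4}\Big).
\]
In particular, $\big(\beta(\beta^2-4)/2\big)^\mu F(-1)$ is an integer. So $F(-1)$ is
determined by any approximation with error at most $\frac12\beta^{-3\mu}$.

Let $K=6\mu+2\nu+2$ and take $\beta\ge256(K+1)^2$. Apply Lemma~\ref{lem:extra} with
$z_0=-1$, the nodes $2,\ldots,K+1$, and $r=K+1$, $R=\beta/4$, $\delta=1$.
The first error term is at most
\[
2\beta^\nu\big(16(K+1)/\beta\big)^K\le2\beta^{\nu-K/2}\le\tfrac14\beta^{-3\mu}.
\]
The second is also at most $\frac14\beta^{-3\mu}$ once $F$ is known at the nodes to
polynomially many binary digits, and Lemma~\ref{lem:laplace} supplies these. Doing this
for the $\mu+1$ smallest allowed values of $\beta$ gives $I_G$ exactly at $\mu+1$
distinct points, and hence determines it.
\end{proof}

\section{Weights and exponential time}
\label{sec:exp}

The preceding reduction enlarges the input by a polynomial factor. To control the
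exponent, we give a second one in which the factor can be kept constant.
The combination $\psi^2\phi^{-3}$ behaves like a Gaussian near zero, while a negative
power of $\phi(S_v)$ rewards a large outflow at $v$. We imitate these negative powers by
polynomials, one block of edges or vertices at a time.

\begin{prop}\label{prop:block}
For each $\Delta$ there are a constant $C$ and an oracle algorithm with the following
properties. Given a simple graph $G$ with $\nu$ vertices and maximum degree at most
$\Delta$, and an integer $b$ with $C\le b\le\nu$, it finds $\mc(G)$ to within $C\nu/b$.
It runs in time $b^{C\nu/b}\nu^C$, and it asks only for weights of purely crossing
pairings of at most $Cb^8\nu$ points.
\end{prop}
\begin{proof}
Implied constants depend only on $\Delta$. Joining the components of $G$ in a path by
new bridges raises $\mc(G)$ by the number of bridges, and raises degrees by at most two.
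So we may assume $G$ is connected. Now take two copies of $G$ and join each vertex $v$ to
its copy $v'$. The new graph has maximum cut $2\mc(G)+\nu$, attained by some
$\sigma^*$ with $\sigma^*_{v'}=-\sigma^*_v$. From now on, $G=(V,E)$ denotes this graph,
with $\nu$ vertices and $\mu=O(\nu)$ edges.

Add a root and join it to each vertex by one edge. The resulting graph $H$ is
admissible. Order the edges at the root as $v_1,v_1',v_2,v_2',\ldots$.
We identify $Z(H)$ with $\Reals^E$, so that the root edge at $v$ carries $S_v$ into $v$.

Put $\eps=b^{-3}$, $\eta=b^{-4}$ and $s=b^8$. Choose partitions $\Ec$ of $E$ and $\Vc$
of $V$ into $O(\nu/b)$ sets of size at most $b$, and let
\[
z_B=1-\prod_{e\in B}\phi(x_e)\quad(B\in\Ec),\qquad
z_B=1-\prod_{v\in B}\phi(S_v)\quad(B\in\Vc).
\]
Let $J=\int_{\Reals^E}h(x)\Theta(x)\,dx$, where
\[
\Theta=\prod_{e\in E}\psi(x_e)^{2s}\prod_{B\in\Ec}(1+z_B+z_B^2)^{3s}
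\prod_{B\in\Vc}(1-z_B)(1+z_B)^{s\eps}.
\]
Note that $s\eps=b^5$ is an integer. Expand the factor belonging to each $B$ in powers of
$1-z_B$. This writes $J$ as an integer combination of $b^{O(\nu/b)}$ integrals, whose
coefficients have $\nu^{O(1)}$ digits. By~\eqref{eq:chain}, each integral is
$(3/2)^{2s\mu}w(H[a,c])$, where $c_e=2s$ and $0\le a_e\le6s$ for $e\in E$, while $c_e=0$
and $1\le a_e\le s\eps+1$ for root edges. These graphs have $O(s\nu)$ edges. By
Proposition~\ref{prop:upper}, their weights have a common denominator with $\nu^{O(1)}$
digits. So $J$ can be computed exactly within the stated bounds, and it remains to prove
\begin{equation}\label{eq:J}
\log J=\tfrac43b^2\mc(G)+O(b\nu).
\end{equation}

The function $\Theta$ vanishes outside $(-1,1)^E$. On that cube, the identities
$(1-z)(1+z+z^2)=1-z^3$ and $\psi(t)^2\phi(t)^{-3}=1-\frac34t^2-\frac14|t|^3$ give
\begin{equation}\label{eq:Theta}
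\Theta=\prod_{e\in E}\big(1-\tfrac34x_e^2-\tfrac14|x_e|^3\big)^s
\prod_{B\in\Ec}(1-z_B^3)^{3s}\prod_{B\in\Vc}(1-z_B)(1+z_B)^{s\eps}.
\end{equation}
Let
\[
g(x)=\eps\sum_{v\in V}|S_v|-\tfrac34\sum_{e\in E}x_e^2
=\max_\sigma\sum_{e=uv}\Big(\eps(\sigma_u-\sigma_v)x_e-\tfrac34x_e^2\Big).
\]
Maximizing over each $x_e$ shows $\max g=\frac43\eps^2\mc(G)$, attained at
$x^*_e=\frac23\eps(\sigma^*_u-\sigma^*_v)$. We have $0\le z_B\le1$ for all $B$, and
$z_B\le\sum_{v\in B}|S_v|$ for $B\in\Vc$. So~\eqref{eq:Theta} gives
$0\le\Theta\le e^{sg}$. As $h\le1$ and $s\eps^2=b^2$, we get
$J\le2^\mu\exp(\frac43b^2\mc(G))$. This is the upper bound in~\eqref{eq:J}.

For the lower bound, let $U$ be the set of flows on $H$ that are within $\eta$ of $x^*$
on every edge. On $U$, all $x_e$ and $S_v$ are $O(\eps)$. Hence, $z_B=O(b\eps)$ for all
$B$, and $z_B=\sum_{v\in B}|S_v|+O(b^2\eps^2)$ for $B\in\Vc$.
For large $b$, taking logarithms in~\eqref{eq:Theta} yields, on $U$,
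\begin{align*}
\log\Theta(x)&=sg(x)+O(\nu s\eps^3)+\frac\nu b\,O\big(sb^3\eps^3+b\eps+sb^2\eps^3\big)\\
&=sg(x^*)+O(\nu s\eps\eta)+O(b\nu)=\tfrac43b^2\mc(G)+O(b\nu).
\end{align*}

Finally, we bound $\int_Uh$. Let $\widehat H$ be obtained from $H$ by replacing each
vertex with its cycle and keeping the edges of $H$ as they are.
Then $h(x)$ is the measure of the set of extensions of $x$ to $\widehat H$ whose values
on the cycles lie in $[-\frac12,\frac12]$. The flow $x^*$ has an extension $\hat x^*$
with all values $O(\eps)$. Away from the root this holds because degrees are bounded; at
the root it holds because $S_{v'}(x^*)=-S_v(x^*)$ and because of the order chosen there.
So, for large $b$, $\int_Uh$ is at least the measure of the set of flows on $\widehat H$
that are within $\eta$ of $\hat x^*$ on every edge.
By the integrality theorem, every flow is within $1$ of an integer flow on every edge.
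Thus, the flows with values in $[-1,1]$ have measure at least $1$. Since
$\dim Z(\widehat H)=\mu+\nu+1$, scaling gives
$\int_Uh\ge\eta^{\mu+\nu+1}=b^{-O(\nu)}$. This proves~\eqref{eq:J}.
\end{proof}

The Exponential Time Hypothesis (ETH) of~\cite{IP} says that, for some $\delta>0$,
satisfiability of $3$-CNF formulas in $N$ variables cannot be decided in time
$O(2^{\delta N})$. The Gap Exponential Time Hypothesis (Gap-ETH) of~\cite{Di,MR} says
that this remains so for formulas with $O(N)$ clauses, under the promise that the formula
is either satisfiable or has a fixed positive fraction of its clauses violated by every
assignment. We use two known consequences.
\begin{enumerate}
\item[(G)] Under Gap-ETH, there are $\Delta$ and $\eps_0,\delta_0>0$ such that
$\mc(G)$ cannot be found to within $\eps_0\nu$ in time $O(2^{\delta_0\nu})$ for graphs of
maximum degree at most $\Delta$. This follows from the linear-size, gap-preserving
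reductions of~\cite{PY}; see also the proof of Theorem~6.1 of~\cite{FLP}.
\item[(E)] Under ETH, there is $\eps_0>0$ such that for no $\gamma>0$ can $\mc(G)$ be
found to within $\eps_0\nu$ in time $O(2^{\nu^{1-\gamma}})$ for $5$-regular graphs.
This is contained in Theorem~6.1 of~\cite{FLP}.
\end{enumerate}

\begin{thm}\label{thm:ETH}
Consider the problem of computing $w_\pi$ for purely crossing pairings $\pi$ of $[n]$.
\begin{enumerate}
\item[(i)] Under Gap-ETH, there is $\gamma>0$ such that it cannot be solved in time
$O(2^{\gamma n})$.
\item[(ii)] Under ETH, for no $\gamma>0$ can it be solved in time $O(2^{n^{1-\gamma}})$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), take $\Delta,\eps_0,\delta_0$ from (G) and $C$ from
Proposition~\ref{prop:block}. Fix $b\ge C$ so large that $C/b\le\eps_0$ and
$(C/b)\log_2b\le\delta_0/3$, and let $\gamma=\delta_0/(3Cb^8)$. An algorithm with time
$O(2^{\gamma n})$ would find $\mc(G)$ to within $\eps_0\nu$ in time
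$O(2^{2\delta_0\nu/3}\nu^C)$, contrary to (G).

For (ii), we may assume $\gamma<1$. Take $b=\lceil\nu^{\gamma/10}\rceil$.
The error in Proposition~\ref{prop:block} is then $o(\nu)$. There are
$2^{O(\nu^{1-\gamma/10}\log\nu)}$ queries, each with
$n^{1-\gamma}=O(\nu^{1-\gamma/5})$. The total time would be
$O(2^{\nu^{1-\gamma/20}})$, contrary to (E).
\end{proof}

\section{Connection with moments and generating functions}
\label{sec:gf}

The weight of a pairing is itself an asymptotic joint moment. Let $Y=X_N^*X_N-1$.
Then $\mathbb E(Y_{ij}Y_{kl})$ is $1/N$ if $j-i=k-l\ne0$, and is zero otherwise.
Given a pairing $\pi$ of $[n]$, take one independent copy of $Y$ for each block, and let
$Y^{(p)}$ be the copy belonging to the block of $p$. Then
\[
\mathbb E\tr\big(Y^{(1)}\cdots Y^{(n)}\big)
=N^{-1-n/2}\,\big|\{s\in K_\pi\cap[N]^n\mid s_{p-1}\ne s_p\text{ for all }p\}\big| .
\]
This tends to $w_\pi$, because the excluded points lie in finitely many proper subspaces
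of $K_\pi$. So the lower bounds of Theorems~\ref{thm:sharpP} and~\ref{thm:ETH} also hold,
under the same hypotheses, for the asymptotic joint moments of an unbounded number of
independent copies of $Y$, even when each copy occurs exactly twice.

We turn to the series of Section~3 of~\cite{D16}. In the notation used there,
\[
\tau(A(x1))=\sum_{n\ge1}\Big(\sum_{\pi\in\PC(n)}w_\pi\Big)x^n,\qquad
\tau(D(x1))=\sum_{n\ge0}m_nx^n .
\]
Their unweighted versions are related in~\cite{D16} by rational operations, composition
and compositional inversion. The classical denominator argument associated with
Eisenstein shows that the weighted ones are out of reach of these operations.

\begin{prop}
For every odd prime $p$, the coefficient of $x^{p+1}$ in each of $\tau(A(x1))$ and
$\tau(D(x1))$ has denominator divisible by $p$. Consequently, neither series can be
obtained from complex constants and power series with integer coefficients by finitely
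many rational operations, compositions and compositional inversions.
\end{prop}
\begin{proof}
Let $\pi\in\Pc(p+1)$. If $|\pi|=1$, then $w_\pi=1$. If $|\pi|\ge3$, then
$(p-1)!\,w_\pi$ is an integer, by Proposition~\ref{prop:upper}. If $|\pi|=2$, then
$\Gamma_\pi$ consists of loops and of $2j\le p+1$ parallel edges, so
\[
w_\pi=M_{2j}(0)=\frac1{(2j-1)!}\sum_{i=0}^{j-1}(-1)^i\binom{2j}i(j-i)^{2j-1}.
\]
The denominator is prime to $p$ unless $2j=p+1$. That happens only for the partition into
odd and even numbers, which is purely crossing. For this partition, the sum is congruent
to $j^p-(j-1)^p\equiv1$ modulo $p$. So exactly one term of each coefficient has $p$ in
its denominator, which proves the first claim.

Each of the listed operations preserves the property of having all coefficients in some
finitely generated subring of $\Cpx$, since we need only adjoin the reciprocal of a
leading coefficient. Only finitely many primes are invertible in such a ring. By the
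first claim, a ring containing the coefficients of either series contains $1/p$ for every
odd prime $p$.
\end{proof}

\end{document}
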